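\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\G}{\widehat{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NL}{\mathtt{NL}}
\newcommand{\ANB}{\mathtt{ANB}}
\newcommand{\conL}{\overset{\mathcal{L}}{\longrightarrow}}

\title{A Short Proof of Asymptotic Normality in Semiparametric Models
with a Low-Precision First Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

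\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem of Choi and Yang
(2019) for two-step estimators whose nonparametric first step need only
converge faster than $n^{-1/6}$. The proof consists of one algebraic identity,
a coin-tossing argument, and Slutsky's lemma. It uses no U-statistic theory and
no rate condition on the Jacobian. The printed statement omits three properties
of the first step on which its proof relies. We state them, show by
counterexample that none can be dropped, and verify the least obvious one for
kernel and sieve estimators.
\end{abstract}

\section{Introduction}

The classical theory of two-step estimation (Andrews, 1994; Newey, 1994; Newey
and McFadden, 1994) linearizes the moment function in the nonparametric first
step, and typically asks for a first-step error smaller than $n^{-1/4}$. One
line of research relaxes this requirement by keeping the quadratic term and
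studying the bias it creates. Cattaneo, Crump, and Jansson (2013) and Cattaneo
and Jansson (2018) do so for kernel estimators. Another line changes the
estimator, through cross-fitting or higher-order corrections (Newey and Robins,
2018; McClean et al., 2024; Chernozhukov and Shi, 2026).

Choi and Yang (2019), henceforth CY, pursue the first approach for a general
first step. Their main distributional result, Theorem 2, says that the two-step
estimator is root-$n$ asymptotically normal once a nonlinear bias and an
average nonparametric bias are subtracted. They derive it from a three-part
lemma. Two parts bound products of the Jacobian error with the biases. The
third discards the remaining terms of a quadratic expansion. The delicate one
is the \emph{mixed term}, which pairs the noise of the first step with its
bias, and for which CY appeal to a reduction to U-statistics.

We keep CY's expansion and simplify the rest in two ways. First, the Jacobian
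can be factored out of the centered estimator. This removes two parts of the
lemma and one hypothesis of the theorem. Second, the mixed term is a random
linear functional evaluated at a nonrandom function that tends to zero. A
symmetry argument of a few lines shows that it is negligible, with no use of
independence or of the form of the first step. The conclusion and the range of
rates are those of CY.

One qualification is unavoidable: read literally, CY's statement is false
(Example~\ref{ex:counter}). Its assumptions restrict the two bias terms, but
its proof also uses a third-moment bound on the first step, the order of the
first-step bias, and the order of the noise in a fixed direction. What we prove
is the theorem with these inputs made explicit, as Assumption~\ref{as:FS}. The
first two say that the rates in the theorem are rates of the first step. The
third is imposed in the weakest form that can serve (Remark~\ref{rem:sharp}).
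In CY's U-statistic setting we derive it from conditions they already use to
verify their other assumptions (Lemma~\ref{lem:suff}).

Our tools are classical. The symmetry argument proves a case of the uniform
boundedness principle of Banach and Steinhaus (1927). It is a folklore
randomization of the gliding hump, and rests on the triangle inequality
exploited by Sokal (2011); see Ansorena (2024) for an elementary proof beyond
normed spaces. Lemma~\ref{lem:suff} averages over permutations as in Hoeffding
(1963), and splits the sample as in decoupling theory (de la Pe\~na and Gin\'e,
1999). A related bound on a remainder, through the norm of a covariance matrix,
appears in McClean et al.\ (2024).

Section~\ref{sec:main} sets out the framework, the counterexamples, and the
theorem. Section~\ref{sec:inference} explains where the Jacobian condition is
useful, and Section~\ref{sec:conclusion} concludes. The whole proof of the
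theorem is in Appendix~\ref{app:main}, which does not depend on
Lemma~\ref{lem:suff}.

\section{Asymptotically Linear Semiparametric Estimators}\label{sec:main}

As in CY, ``root-$n$ negligible'' means $\oP(n^{-1/2})$. The letter $C$ stands
for a generic constant that does not depend on $n$, and $\|\cdot\|$ is the
Euclidean norm (the Frobenius norm for matrices).

\subsection{Asymptotic linearity and quadratic approximation}

The data $z_1,\dots,z_n$ are i.i.d.\ with law $\mathbb P$. A finite-dimensional
parameter $\theta_0$ solves $\E[g(z,\theta_0,\gamma_0)]=0$, where $\gamma_0$ is
an unknown function with estimator $\hat\gamma_n$. Write
$\G_n(\theta,\gamma)=n^{-1}\sum_i g(z_i,\theta,\gamma)$ and
$\bar\gamma_n(z_i)=\E[\hat\gamma_n(z_i)\mid z_i]$. Split the first-step error
into noise and bias:
\[
e_n=\hat\gamma_n-\gamma_0=u_n+b_n,\qquad
u_n=\hat\gamma_n-\bar\gamma_n,\qquad b_n=\bar\gamma_n-\gamma_0 .
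\]
The function $b_n$ is nonrandom. For a possibly random function $\eta$, put
$\|\eta\|_p^p=n^{-1}\sum_i\E\|\eta(z_i)\|^p$. Assumptions
\ref{as:AL}--\ref{as:BO} below are taken from CY, with the same numbers.

\begin{assumption}[AL---Asymptotic Linearity]\label{as:AL}
There are matrices $\J_n$, converging in probability to a nonrandom $\J_0$,
with
\[
\hat\theta_n-\theta_0=\J_n\G_n(\theta_0,\hat\gamma_n)+\oP(n^{-1/2}).
\]
\end{assumption}

\begin{assumption}[Quadraticity]\label{as:Q}
For large $n$,
\[
\G_n(\theta_0,\hat\gamma_n)=\G_n(\theta_0,\gamma_0)+\G_n'(e_n)
+\tfrac12\G_n''(e_n,e_n)+R_n .
\]
Here $\G_n'$ is linear, $\G_n''$ is symmetric and bilinear,
$\E\|\G_n''(\eta,\eta)\|\le C\|\eta\|_2^2$ for possibly random directions
$\eta$, and $\E\|R_n\|\le C\|e_n\|_3^3$.
\end{assumption}

This is CY's expansion of $g$, averaged over the sample, with their misprint
$\gamma(z_i)-\gamma(z_i)$ read as $\gamma(z_i)-\gamma_0(z_i)$. Polarization and
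rescaling give
\begin{equation}\label{eq:bilinear}
\E\|\G_n''(\eta,\zeta)\|\le C\|\eta\|_2\|\zeta\|_2 .
\end{equation}
In particular, $\G_n''$ extends by continuity to $L^2$ limits of admissible
directions. Let $\F$ be the closed linear span of the functions $b_n$, for
large $n$, in $L^2(\mathbb P)$.

\subsection{The leading term and the two biases}

Define
\[
S_n=\G_n(\theta_0,\gamma_0)+\G_n'(u_n),\qquad
\B_n^{\ANB}=\G_n'(b_n),\qquad
\B_n^{\NL}=\tfrac12\G_n''(u_n,u_n).
\]
The last two are the average nonparametric bias and the nonlinear bias.

\begin{assumption}[AN---Asymptotic Normality]\label{as:AN}
$\sqrt n\,S_n\conL\N(0,\Sigma_g)$.
\end{assumption}

\begin{assumption}[Bias Order]\label{as:BO}
The means $\B^{\NL}=\E[\B_n^{\NL}]$ and $\B^{\ANB}=\E[\B_n^{\ANB}]$ are
$O(n^{-2r})$ and $O(n^{-s})$, respectively. Both $\B_n^{\NL}-\B^{\NL}$ and
$\B_n^{\ANB}-\B^{\ANB}$ are root-$n$ negligible.
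\end{assumption}

\subsection{The precision of the first step}

\begin{assumption}[FS---First-Step Rates]\label{as:FS}\leavevmode
\begin{enumerate}
\item[(i)] $\|e_n\|_3=O(n^{-(r\wedge s)})$.
\item[(ii)] $\|b_n\|_2=O(n^{-s})$.
\item[(iii)] There are positive numbers $a_n=o(n^{s-1/2})$ such that
$\G_n''(u_n,f)=\OP(a_n)$ for each fixed $f\in\F$.
\end{enumerate}
\end{assumption}

Part (i) is a hypothesis of CY's Lemma 1(iii), from which their theorem is
deduced. Part (ii) is what underlies their assertion that
$\G_n''(b_n,b_n)=\OP(n^{-2s})$. Part (iii) replaces their assertion that
$\G_n''(u_n,1)$, being a U-statistic, is $\OP(n^{-1/2})$. Their reason applies
equally to other fixed directions, and we ask for a weaker rate: when $s>1/4$,
the choice $a_n=n^{-1/4}$ is allowed. No uniformity in $f$ is assumed.

\begin{example}[None of the Three Parts Can Be Dropped]\label{ex:counter}
Let $z=(y,x)$, where $y\sim\N(0,1)$ and $x$ is an independent fair sign. Write
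$\bar y$ for the sample mean and $\bar y_{-i}$ for the mean without observation
$i$. Take $\theta_0=0$, $\gamma_0=0$, and
\[
g(z,\theta,\gamma)=y-\theta+\gamma_1(z)\gamma_2(z)+\gamma_3(z)^3 .
\]
Let $\hat\theta_n$ solve $\G_n(\theta,\hat\gamma_n)=0$. Then $\J_n=\J_0=1$,
$\G_n'=0$, and $S_n=\bar y$. In each case below the second coordinate of $u_n$
is zero, so both biases vanish. Assumptions \ref{as:AL}--\ref{as:BO} therefore
hold with $r=1/5$ and $s=3/10$, and the printed theorem predicts
$\sqrt n\,\hat\theta_n\conL Z\sim\N(0,1)$.
\begin{enumerate}
\item[(a)] Let $\hat\gamma_n(z_i)=(0,0,n^{1/3}\bar y_{-i})$. Only part (i)
fails, and $\sqrt n\,\hat\theta_n\conL Z+Z^3$.
\item[(b)] Let $\hat\gamma_n(z_i)=(n^{-1/4},n^{-1/4},0)$. Only part (ii) fails,
and $\sqrt n\,\hat\theta_n\sim\N(1,1)$.
\item[(c)] Let $\hat\gamma_n(z_i)=x_i\,(n^{3/10}\bar y_{-i},n^{-3/10},0)$. Only
part (iii) fails. Here $\hat\theta_n=2\bar y$, so
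$\sqrt n\,\hat\theta_n\sim\N(0,4)$.
\end{enumerate}
In case (c), inequality \eqref{eq:bilinear} gives
$\G_n''(u_n,f)=\OP(n^{-1/5})=\OP(n^{s-1/2})$. Thus the $o$ in part (iii) cannot
be relaxed to $O$. Moreover,
$\G_n''(u_n,1)=n^{-7/10}\sum_i x_i\bar y_{-i}=\OP(n^{-7/10})$, so control of
the constant direction alone is not enough.
\end{example}

The next lemma shows that part (iii) holds automatically in standard settings.

\begin{lemma}[Sufficient conditions for Assumption \ref{as:FS}(iii)]
\label{lem:suff}
Let Assumptions \ref{as:Q} and \ref{as:FS}(i)--(ii) hold with $s>1/4$. Then
Assumption \ref{as:FS}(iii) holds in each of the following cases.

(a) $r+s>1/2$.

(b) Each coordinate of $\G_n''(\eta,\zeta)$ has the form
\begin{equation}\label{eq:pointwise}
\frac1n\sum_{i=1}^n\eta(z_i)^\top H(z_i)\zeta(z_i),\qquad H\text{ bounded},
\end{equation}
and $u_n(z_i)=\frac1{n-1}\sum_{j\ne i}
\{\psi_n(z_i,z_j)-\E[\psi_n(z_i,z_j)\mid z_i]\}$, where
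$p_{ij}=\|\psi_n(z_i,z_j)\|$ satisfies
\begin{equation}\label{eq:moments}
\E[p_{13}^2p_{14}^2]=O(n^2),\qquad \E[p_{13}p_{14}p_{23}p_{24}]=O(n).
\end{equation}
In case (b) one even has $\E\|\G_n''(u_n,f)\|\le Cn^{-1/4}\|f\|_2$ for all
$f\in L^2(\mathbb P)$.
\end{lemma}

Case (b) is the U-statistic setting of CY. For a second derivative that acts
pointwise, their quadratic bound amounts to boundedness of $H$, as one sees by
testing it on multiples of indicator functions. Conditions \eqref{eq:moments}
are the last two of their sufficient conditions for Assumption~\ref{as:BO}
(their Appendix A.1), with $O$ in place of $o$. Leave-in estimators are covered
too: the own-observation term cancels in $u_n$, and the factor $(n-1)/n$ can be
absorbed into $\psi_n$.

\begin{example}[Kernel Estimator]
Let $\psi_n(z_i,z_j)=K_h(X_i-X_j)Y_j$, where $K_h=h^{-d}K(\cdot/h)$ and $K$ is
bounded and integrable. Suppose that the density of $X\in\mathbb R^d$ and
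$\E[\|Y\|^2\mid X]$ are bounded. Then $\E[p_{13}^2\mid z_1]\le Ch^{-d}$ and
\[
\E[p_{13}p_{23}\mid z_1,z_2]\le C\int|K_h(X_1-t)K_h(X_2-t)|\,dt .
\]
The integral is at most $Ch^{-d}$ and has mean at most $C$. The two
expectations in \eqref{eq:moments} are thus $O(h^{-2d})$ and $O(h^{-d})$, and
\eqref{eq:moments} holds whenever $nh^d\to\infty$. Sieve least squares is
treated in Appendix~\ref{app:sieve}.
\end{example}

\subsection{The distributional approximation}

\begin{theorem}[Asymptotic Normality for $\hat\theta_n$]\label{thm:main}
Let Assumptions \ref{as:AL}--\ref{as:FS} hold with $r>1/6$ and $s>1/4$. Then
\begin{equation}\label{eq:expansion}
\G_n(\theta_0,\hat\gamma_n)=S_n+\B^{\NL}+\B^{\ANB}+\oP(n^{-1/2})
\end{equation}
and
\[
\sqrt n\,\bigl(\hat\theta_n-\theta_0-\J_n\B^{\NL}-\J_n\B^{\ANB}\bigr)
\conL\N(0,\J_0\Sigma_g\J_0^\top).
\]
\end{theorem}

CY also require $\J_n-\J_0=\OP(\|\G_n(\theta_0,\hat\gamma_n)\|)$. Here $\J_n$
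may converge arbitrarily slowly.

\begin{remark}[Assumption \ref{as:FS}(iii) Is Minimal]\label{rem:sharp}
Any argument that discards the mixed term while knowing only the order of the
bias needs part (iii). Indeed, suppose that $\G_n''(u_n,\beta_n)$ is root-$n$
negligible for every nonrandom sequence $\beta_n\in\F$ with
$\|\beta_n\|_2\le n^{-s}$. Choosing near-maximizers shows that
\[
\delta_n=\sup_{f\in\F,\ \|f\|_2\le1}
\E\bigl[1\wedge n^{1/2-s}\|\G_n''(u_n,f)\|\bigr]\longrightarrow0 .
\]
By Markov's inequality, part (iii) then holds with
$a_n=(\delta_n+1/n)^{1/2}\,n^{s-1/2}$.
\end{remark}

\begin{remark}[Smoothed Measures]
CY also consider moments defined by integration, such as the integrated squared
density. The theorem and its proof are unchanged in that case, with
$\|\eta\|_p^p=\E\int\|\eta(t)\|^p\,dt$ and $\F\subset L^2(dt)$.
\end{remark}

\section{Bias-Robust Inference}\label{sec:inference}

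The Jacobian condition is useful when estimators with different tuning
parameters are combined, as in CY's multi-scale jackknife. Their Jacobians
differ and must be replaced by a common limit before the biases can cancel.

\begin{corollary}[Multi-scale jackknife]\label{cor:msj}
Suppose that the hypotheses of Theorem~\ref{thm:main} and
$\J_n-\J_0=\OP(\|\G_n(\theta_0,\hat\gamma_n)\|)$ hold, with the same $\J_0$,
for each of the tuning sequences $h_1,\dots,h_Q$. Let $w_1,\dots,w_Q$ be fixed
weights with sum one such that
\[
\sum_q w_q\{\B^{\NL}(h_q)+\B^{\ANB}(h_q)\}=o(n^{-1/2}),\qquad
\sqrt n\sum_q w_qS_n(h_q)\conL\N(0,\Sigma_g^w).
\]
Then $\sqrt n\,\bigl(\sum_q w_q\hat\theta_n(h_q)-\theta_0\bigr)
\conL\N(0,\J_0\Sigma_g^w\J_0^\top)$.
\end{corollary}

The choice of weights, analytical bias estimation, and variance estimation are
separate questions, which we do not revisit.

\section{Conclusion}\label{sec:conclusion}

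Once the precision of the first step is stated explicitly, CY's central limit
theorem follows from their quadratic expansion by a short argument. The
Jacobian factors out, and linearity reduces the mixed term to the behavior of
the noise in fixed directions. The rate $n^{-1/4}$ in those directions
suffices, even if the first step as a whole converges only slightly faster than
$n^{-1/6}$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K. (1994): ``Asymptotics for Semiparametric Econometric Models
via Stochastic Equicontinuity,'' \emph{Econometrica}, 62, 43--72.

Ansorena, J. L. (2024): ``A Really Simple Elementary Proof of the Uniform
Boundedness Principle in $F$-Spaces,'' \emph{Annales Mathematicae Silesianae},
doi:10.2478/amsil-2024-0017.

Banach, S. and H. Steinhaus (1927): ``Sur le principe de la condensation de
singularit\'es,'' \emph{Fundamenta Mathematicae}, 9, 50--61.

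Cattaneo, M. D., R. K. Crump, and M. Jansson (2013): ``Generalized Jackknife
Estimators of Weighted Average Derivatives,'' \emph{Journal of the American
Statistical Association}, 108, 1243--1256.

Cattaneo, M. D. and M. Jansson (2018): ``Kernel-Based Semiparametric
Estimators: Small Bandwidth Asymptotics and Bootstrap Consistency,''
\emph{Econometrica}, 86, 955--995.

Chernozhukov, V. and C. Shi (2026): ``Higher-Order Deep Debiasing for Nonlinear
Functionals of Regression,'' arXiv:2612.28523.

Choi, J. and X. Yang (2019): ``Bias Correction and Robust Inference in
Semiparametric Models,'' arXiv:1908.00414. Numbering follows the version of
October 2020.

de la Pe\~na, V. H. and E. Gin\'e (1999): \emph{Decoupling: From Dependence to
Independence}, Springer.

Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random
Variables,'' \emph{Journal of the American Statistical Association}, 58,
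13--30.

McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2024): ``Double
Cross-fit Doubly Robust Estimators: Beyond Series Regression,''
arXiv:2403.15175.

Newey, W. K. (1994): ``The Asymptotic Variance of Semiparametric Estimators,''
\emph{Econometrica}, 62, 1349--1382.

Newey, W. K. and D. McFadden (1994): ``Large Sample Estimation and Hypothesis
Testing,'' in \emph{Handbook of Econometrics}, vol.~4, Elsevier, 2111--2245.

Newey, W. K. and J. M. Robins (2018): ``Cross-Fitting and Fast Remainder Rates
for Semiparametric Estimation,'' arXiv:1801.09138.

Sokal, A. D. (2011): ``A Really Simple Elementary Proof of the Uniform
Boundedness Theorem,'' \emph{American Mathematical Monthly}, 118, 450--452.
\par}

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:suff}}

(a) We have $\|u_n\|_2\le\|e_n\|_3+\|b_n\|_2=O(n^{-(r\wedge s)})$. By
\eqref{eq:bilinear} we may take $a_n=n^{-(r\wedge s)}$, since
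$(r\wedge s)+s>1/2$.

(b) Fix a coordinate $U$ of $\G_n''(u_n,f)$. Put $v_i=H(z_i)f(z_i)$,
$k=\lfloor n/2\rfloor$, and
\[
U^*=\frac1{k(n-k)}\sum_{j>k}\sum_{i\le k}
v_i^\top\{\psi_n(z_i,z_j)-\E[\psi_n(z_i,z_j)\mid z_i]\}.
\]
The average of $U^*$ over all permutations of the sample is $U$, so
$\E|U|\le\E|U^*|$. Given $D=(z_1,\dots,z_k)$, the inner sums are i.i.d.\ and
centered. Set $M_{il}=\E[p_{in}p_{ln}\mid D]$ for $i,l\le k$. Bounding a
variance by a second moment, and then using Cauchy--Schwarz, gives
\[
\E[(U^*)^2\mid D]\le\frac{C}{n^3}\sum_{i,l\le k}\|v_i\|\,\|v_l\|\,M_{il}
\le\frac{C}{n^3}\,\|M\|\sum_{i\le k}\|v_i\|^2 .
\]
The two expectations in \eqref{eq:moments} equal $\E M_{11}^2$ and
$\E M_{12}^2$, so $\E\|M\|^2\le Cn^3$. Taking square roots and expectations,
and using Cauchy--Schwarz once more,
\[
\E|U|\le Cn^{-3/2}\,(\E\|M\|)^{1/2}\,(n\|f\|_2^2)^{1/2}\le Cn^{-1/4}\|f\|_2 .
\]
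Since $s>1/4$, we may take $a_n=n^{-1/4}$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Step 1: the identity.} Substituting $e_n=u_n+b_n$ in
Assumption~\ref{as:Q} gives
\[
\G_n(\theta_0,\hat\gamma_n)=S_n+\B_n^{\NL}+\B_n^{\ANB}+\G_n''(u_n,b_n)
+\bigl[\tfrac12\G_n''(b_n,b_n)+R_n\bigr].
\]
By Assumptions \ref{as:Q} and \ref{as:FS}(i)--(ii), the bracket has expected
norm $O(n^{-2s}+n^{-3(r\wedge s)})=o(n^{-1/2})$.

\medskip\noindent
\emph{Step 2: the mixed term.} Let $\epsilon_n=(a_nn^{1/2-s})^{1/2}\to0$, and
set
\[
T_nf=\epsilon_na_n^{-1}\G_n''(u_n,f),\qquad f_n=\epsilon_nn^sb_n,\qquad
\rho(X)=\E[1\wedge\|X\|].
\]
By Assumption~\ref{as:FS}, $\|f_n\|_2\to0$, and $\rho(T_nf)\to0$ for each fixed
$f\in\F$. Since $T_nf_n=\sqrt n\,\G_n''(u_n,b_n)$, we must show that
$\rho(T_nf_n)\to0$.

If not, $\rho(T_nf_n)$ is bounded away from zero on an infinite set $I$ of
indices, which we thin so that $\sum_{m\in I}\|f_m\|_2<\infty$. Toss
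independent fair coins $\sigma_m\in\{0,1\}$ and put
$F_\sigma=\sum_{m\in I}\sigma_mf_m\in\F$. Turning over coin $n$ preserves the
law of $\sigma$ and changes $F_\sigma$ by $\pm f_n$. As $T_n$ is linear and
$\rho(X-Y)\le\rho(X)+\rho(Y)$, it follows that
\[
\rho(T_nf_n)\le2\int\rho(T_nF_\sigma)\,d\sigma,\qquad n\in I .
\]
The integrand is continuous in $\sigma$ by \eqref{eq:bilinear}, is at most one,
and tends to zero for every $\sigma$. By bounded convergence the right side
tends to zero, a contradiction.

\medskip\noindent
\emph{Step 3: the limit.} Steps 1 and 2 and Assumption~\ref{as:BO} give
\eqref{eq:expansion}. Since $\J_n=\OP(1)$, Assumption~\ref{as:AL} yields
\[
\sqrt n\,\bigl(\hat\theta_n-\theta_0-\J_n\B^{\NL}-\J_n\B^{\ANB}\bigr)
=\J_n\sqrt n\,S_n+\oP(1).
\]
Assumption~\ref{as:AN} and Slutsky's lemma finish the proof.\qed

\medskip
In either case of Lemma~\ref{lem:suff}, the bound obtained is uniform in $f$.
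One can then set $f=b_n$ and omit Step 2.

\subsection{Proof of Corollary \ref{cor:msj}}

For each $h_q$, \eqref{eq:expansion} gives
$\G_n(\theta_0,\hat\gamma_n)=\OP(n^{-1/2}+n^{-2r}+n^{-s})=\oP(n^{-1/4})$. Hence
$(\J_n-\J_0)\G_n(\theta_0,\hat\gamma_n)$ is root-$n$ negligible, and
\[
\hat\theta_n(h_q)-\theta_0
=\J_0\{S_n(h_q)+\B^{\NL}(h_q)+\B^{\ANB}(h_q)\}+\oP(n^{-1/2}).
\]
Multiply by $w_q$ and sum over $q$.\qed

\section{Additional Example: Sieve Estimator}\label{app:sieve}

A least squares fit depends on the sample Gram matrix, so it lies outside
Lemma~\ref{lem:suff}(b). Assumption~\ref{as:FS}(iii) can still be checked
directly. Let $Y=\gamma_0(X)+\varepsilon$, with $\E[\varepsilon\mid X]=0$ and
$\E[\varepsilon^2\mid X]$ bounded, and let $\Pi$ be the hat matrix of the sieve
regression. Suppose that $\max_i\Pi_{ii}=\OP(n^{-1/4})$ and that the sieve
approximates $\gamma_0$ in $L^2$ with error $O(n^{-1/4})$. Assume also
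\eqref{eq:pointwise}, and Assumption~\ref{as:FS}(ii) with $s>1/4$.

Fix $f$ and a coordinate. Write $v_i=H(z_i)f(z_i)=\mu_i+\xi_i$, where
$\mu_i=\E[v_i\mid X_i]$. Identifying functions with their vectors of sample
values,
\[
n\,\G_n''(e_n,f)=\mu^\top\Pi\varepsilon+(\Pi\xi)^\top(\Pi\varepsilon)
-v^\top(\gamma_0-\Pi\gamma_0).
\]
Given the regressors, the first term is centered with variance at most
$C\|\mu\|^2=\OP(n)$. The conditional means of $\|\Pi\xi\|^2$ and
$\|\Pi\varepsilon\|^2$ are at most $\max_i\Pi_{ii}\cdot\OP(n)$, so the second
term is $\OP(n^{3/4})$. The third is bounded by
$\|v\|\,\|\gamma_0-\Pi\gamma_0\|=\OP(n^{1/2})\,\OP(n^{1/4})$. Thus
$\G_n''(e_n,f)=\OP(n^{-1/4})$. Finally, $\G_n''(b_n,f)=\OP(n^{-s})$ by
\eqref{eq:bilinear}, so Assumption~\ref{as:FS}(iii) holds with $a_n=n^{-1/4}$.

\end{document}
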